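# A NOTE ON THE LIMITS OF THE MINIMAX PRINCIPLE FOR SEVERAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Liu's two-function minimax principle, one of the functions need be semicontinuous only on polytopes. We determine how far this relaxation can be carried for $n$ functions on a product of $n$ compact convex sets. Suppose that the functions are non-negative with sum at most $1$, and that each is quasi-concave in its own variable and lower semicontinuous in the others whenever all but $k$ of these are confined to polytopes. Then the sum of their Inf Sup values is at most $n/(k+1)$. Multi-affine examples show that this bound is best possible whenever $0\le k\le n-1$. For an arbitrary pattern of requirements of this kind, we find the closure of the set of possible value vectors, and we decide which subfamilies of $n$ sets with convex sections must intersect.

**1.** This note measures what is lost in the minimax principle for several functions when joint semicontinuity is weakened.

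Throughout, $n\ge2$, and $X_1,\dots,X_n$ are nonempty compact convex subsets of real Hausdorff topological vector spaces. Their product is $X$, and the product with the $i$-th factor omitted is $X^i$. For real functions $f_1,\dots,f_n$ on $X$ we put

$$v_i=\operatorname{Inf}_{x^i\in X^i}\operatorname{Sup}_{x_i\in X_i}f_i(x_i,x^i).$$

A *polytope* is the convex hull of a nonempty finite set. An *$S$-box* in $X$ or $X^i$ is a product whose $j$-th factor is $X_j$ for $j\in S$ and a polytope in $X_j$ for the remaining $j$.

THEOREM 1. *Let $0\le k\le n-1$, and suppose that*

(1) *$f_i\ge0$ for each $i$, and $f_1+\dots+f_n\le1$;*

(2) *$x_i\to f_i(x_i,x^i)$ is quasi-concave for each $i$ and $x^i$;*

(3) *for each $i$ and $x_i$, the function $x^i\to f_i(x_i,x^i)$ is lower semicontinuous on every $S$-box in $X^i$ with $|S|\le k$.*

*Then*

$$v_1+\dots+v_n\le\frac n{k+1}.$$

*For no $n$ and $k$ can the constant be lowered, even if the $X_i$ are metrizable subsets of locally convex spaces and the $f_i$ are affine in each variable and jointly continuous in any $k$ of the $n$ variables.*

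For $n=2$ and $0\le f\le g\le1$, take $f_1=1-g$ and $f_2=f$. Then $v_1+v_2\le1$ is the inequality $\operatorname{Inf}_x\operatorname{Sup}_yf\le\operatorname{Sup}_y\operatorname{Inf}_xg$ of Liu [5, Theorem 1]. Liu's hypotheses are not symmetric: $f_2$ is semicontinuous on all of $X_1$, but $f_1$ only on the polytopes of $X_2$. He derives the inequality from a correspondingly relaxed form of Ky Fan's theorem on sets with convex sections, which he states for two sets only. Theorems 5 and 6 below settle every relaxation of this kind, symmetric or not, for any finite number of compact factors.

The case $k=n-1$ of Theorem 1 follows from Fan's theorem [2], [3], in which the sections are open in all of $X^i$. The extensions by Ma [6] and by Shih and Tan [7] concern infinite families and noncompact factors. Sharpness for $k=0$ comes from Wald's game of naming the larger number [9]. The closest example known to us in the intermediate range is the three-player Bayesian game of Simon and Tomkowicz [8], which has no measurable $10^{-3}$-equilibrium although its expected payoffs are separately weak\* continuous. That result concerns equilibria rather than the values $v_i$.

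The upper bound in Theorem 1 is obtained by iterating Liu's argument. Our contribution is the examples, which are constructed in §§3–5.

**2.** A *pattern* $\mathcal S$ assigns to each $i$ a nonempty family $\mathcal S_i$ of subsets of $\{1,\dots,n\}\setminus\{i\}$, closed under taking subsets. A set $I$ of indices is *admissible* if it can be ordered as $i_1,\dots,i_r$ so that

$$\{i_1,\dots,i_{p-1}\}\in\mathcal S_{i_p},\qquad p=1,\dots,r.$$

Subsets of admissible sets are admissible. The pattern of [5] is $\mathcal S_1=\{\emptyset\}$, $\mathcal S_2=\{\emptyset,\{1\}\}$. In the *$k$-pattern*, $\mathcal S_i$ consists of the sets with at most $k$ elements, and $I$ is admissible exactly when $|I|\le k+1$.

THEOREM 2. *Let $\mathcal S$ be a pattern, and let $A_1,\dots,A_n\subset X$. Suppose that, for each $i$,*

(1) *the section $A_i(x^i)=\{x_i:(x_i,x^i)\in A_i\}$ is nonempty and convex for every $x^i$;*

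(2) *for every $x_i$ and $S\in\mathcal S_i$, the section $A_i(x_i)=\{x^i:(x_i,x^i)\in A_i\}$ meets each $S$-box in a relatively open set.*

*Then $\bigcap_{i\in I}A_i\ne\emptyset$ for every admissible $I$.*

Proof. Renumber so that the order on $I$ is $1,\dots,r$. For $j>r$ let $P_j$ be a one-point subset of $X_j$. We define polytopes $P_r,\dots,P_1$ in turn. Given $P_{i+1},\dots,P_n$, the compact box

$$Z_i=X_1\times\dots\times X_{i-1}\times P_{i+1}\times\dots\times P_n$$

is covered by the relatively open sets $A_i(x_i)\cap Z_i$. Choose finitely many points $x_i$ whose sets cover it, and let $P_i$ be their convex hull. Combining these points by a subordinate partition of unity gives a continuous map $T_i:Z_i\to P_i$ with $T_i(z)\in A_i(z)$. By Brouwer's theorem there is $x\in P_1\times\dots\times P_n$ with $x_i=T_i(x^i)$ for all $i\le r$. This point lies in $A_1\cap\dots\cap A_r$. q. e. d.

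All our examples are assembled from the following one. We say that player $i$ *wins* when $u_i=1$.

THEOREM 3. *Let $n\ge2$ and $0<\varepsilon<1$. There are a nonempty countable compact metric space $K$ and functions $u_1,\dots,u_n:K^n\to\{0,1\}$ such that*

(1) *when any two variables are fixed, each $u_i$ is jointly continuous in the remaining $n-2$;*

(2) *at every point of $K^n$ at least one $u_i$ vanishes;*

(3) *for each $i$ and any independent random elements $y_j$ $(j\ne i)$ of $K$, there is $x_i\in K$ with $\Pr\{u_i(x_i,y^i)=1\}\ge1-\varepsilon$.*

Let $\mathbb N^*=\mathbb N\cup\{\infty\}$ be the one-point compactification of the positive integers. For $n=2$, take $K=\mathbb N^*$, rank $\infty$ below all integers, and let a player win when his choice ranks strictly higher than his opponent's. This proves Theorem 3 for $n=2$.

In §§3 and 4 we assume $n\ge3$ and put $m=n-1$.

**3.** We first construct a game whose payoffs have sum at most $0$, but in which each player has a reply with a small positive expected payoff.

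Let $e_r$ denote the $r$-th elementary symmetric function of its arguments. For $\alpha\ge0$ and $b\in\mathbb R_+^m$, put

$$\varphi(\alpha;b)=\alpha^m-\alpha\,e_{m-1}(b)+(m-1)e_m(b).$$

Apart from $\alpha^m$, every monomial here involves $m$ distinct variables. For a non-negative vector or sequence $\xi$, let $\hat\xi$ be obtained by raising each coordinate to the power $2/m$. For $\xi\in\mathbb R^n$, let

$$D(\xi)=\sum_{i<j}(\xi_i-\xi_j)^2=n|\xi|^2-\Big(\sum_i\xi_i\Big)^2 .$$

LEMMA 1. *There is $\nu\ge1$ such that, for all $\xi,\zeta\in\mathbb R_+^n$, with $a=\hat\xi$ and $b=\hat\zeta$,*

$$\sum_{i=1}^n\varphi(a_i;b^i)\ge\nu^{-1}\big(D(\xi)+|\zeta-\xi|^2\big)-\nu D(\zeta-\xi).$$

Proof. Call the left side $G$. Regarding $e_m$ as a function of $n$ variables and using Euler's identity, we have

$$G=\Big[\sum_ia_i^m-e_m(a)\Big]+\Big[e_m(a)-e_m(b)-\nabla e_m(b)\cdot(a-b)\Big].\tag{3.1}$$

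Apply the inequality of arithmetic and geometric means to each product $\prod_{j\ne i}a_j$. It shows that the first bracket is non-negative and, as $n\ge3$, vanishes only if all the $a_i$ are equal. The second derivatives of $e_m$ are non-negative on $\mathbb R^n_+$. Hence the second bracket is non-negative whenever the coordinates of $a-b$ have a common sign.

Suppose that for each $\nu=1,2,\dots$ some pair $(\xi,\zeta)$ violates the inequality. Both sides are homogeneous of degree two, so we may take these pairs on the unit sphere and pass to a convergent subsequence. At the limit, $D(\zeta-\xi)=0$ and $G\le0$. Thus $\zeta-\xi$ is a multiple of $\mathbf 1=(1,\dots,1)$, so both brackets are non-negative and must vanish. It follows that $a=\alpha\mathbf 1$, $b=\alpha'\mathbf 1$, and

$$\alpha^m-m\alpha(\alpha')^{m-1}+(m-1)(\alpha')^m=0.$$

Strict convexity of the $m$-th power gives $\alpha=\alpha'$, and this number is positive.

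We may therefore rescale the violating pairs so that

$$\xi=\mathbf 1+p,\qquad\zeta=\xi+q,\qquad\sum_ip_i=0,\qquad(p,q)\to0 .$$

Let $\mathbf I$ be the identity matrix and $\mathbf J$ the matrix of ones. At $a=\mathbf 1$, the first bracket and its gradient vanish, and its Hessian is $(m-1)(n\mathbf I-\mathbf J)$. The Hessian of $e_m$ there is $(m-1)(\mathbf J-\mathbf I)$. Also $a-\mathbf 1=(2/m)p+o(|p|)$ and $b-a=(2/m)q+o(|q|)$. Taylor's formula in (3.1) gives

$$G=\frac{2(m-1)}{m^2}\big(D(p)+m|q|^2-D(q)\big)+o(|p|^2+|q|^2).$$

Since $D(\xi)=D(p)=n|p|^2$, the inequality does hold for these pairs when $\nu$ is large. This is a contradiction. q. e. d.

We shall use the following theorem of Lin and Sternfeld [4]: *a convex subset $C$ of a normed space which is not totally bounded admits a Lipschitz map $\Phi:C\to C$ with $\operatorname{Inf}_{\xi\in C}\|\Phi\xi-\xi\|>0$.*

LEMMA 2. *There are an integer $d\ge1$, numbers $\beta,\gamma>0$ and a finite set $\Gamma$ with the following property. Call the elements of $W=(\mathbb N^*)^d$ words. There are a nonempty closed set $M\subset\Gamma\times W$, whose elements are called moves, and a function $g:(\Gamma\times W)\times W^m\to[-\beta,\beta]$ such that*

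(a) *$g((c,w);w_1,\dots,w_m)$ is unchanged if we replace by $\infty$ any entries whose values occur in fewer than $m$ of the $n$ words;*

(b) *$\sum_{i=1}^ng(\mu_i;w^i)\le0$ for all moves $\mu_i=(c_i,w_i)$, where $w^i=(w_j)_{j\ne i}$;*

(c) *for any independent random words $w_1,\dots,w_m$ there is a move $\mu$ with $\mathbb E\,g(\mu;w_1,\dots,w_m)\ge\gamma$.*

Proof. Let $C=\{\xi\in\ell_2:\xi\ge0,\ \sum_s\xi(s)\le1\}$, with the norm of $\ell_2$. On $C^n$ define

$$\lambda(\xi;\zeta_1,\dots,\zeta_m)=\sum_{s\in\mathbb N}\varphi\big(\hat\xi(s);\hat\zeta_1(s),\dots,\hat\zeta_m(s)\big).$$

For $\xi,\zeta\in C$ we have $\|\hat\xi\|_m\le1$ and $\|\hat\xi-\hat\zeta\|_m^m\le\|\xi-\zeta\|^2$. By Hölder's inequality, $\lambda$ is bounded and uniformly continuous.

The set $C$ is convex and contains all the coordinate unit vectors, so the theorem of Lin and Sternfeld applies. Put $\Psi=(1-\delta)\,\mathrm{id}+\delta\Phi$, with $0<\delta<1$ so small that $\Psi-\mathrm{id}$ has Lipschitz constant at most $1/\nu$. Choose $\gamma>0$ with $\|\Psi\xi-\xi\|^2\ge3\nu\gamma$ on $C$. Given $\xi_1,\dots,\xi_n\in C$, apply Lemma 1 to the vectors $(\xi_i(s))_i$ and $((\Psi\xi_i)(s))_i$, and sum over $s$. By the Lipschitz bound, the two terms containing $D$ have a non-negative total. Hence

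$$\sum_i\lambda\big(\xi_i;(\Psi\xi_j)_{j\ne i}\big)\ge3n\gamma.\tag{3.2}$$

Next let $\zeta_1,\dots,\zeta_m$ be independent random elements of $C$. Put $b_j(s)=\mathbb E\hat\zeta_j(s)$ and

$$a(s)=\big(e_{m-1}(b(s))/m\big)^{1/(m-1)},\qquad\xi(s)=a(s)^{m/2}.$$

Maclaurin's inequalities give $e_m(b(s))^{1/m}\le a(s)\le e_1(b(s))/m$. By Jensen's inequality, $\xi(s)\le m^{-1}\sum_j\mathbb E\zeta_j(s)$, so $\xi\in C$. Since $\varphi$ is affine in each $b_j$, independence gives

$$\mathbb E\,\lambda(\xi;\zeta_1,\dots,\zeta_m)=(m-1)\sum_s\big(e_m(b(s))-a(s)^m\big)\le0.\tag{3.3}$$

For a positive integer $Q$, let $[\xi]$ be obtained by rounding each coordinate down to a multiple of $1/Q$. For $\xi\in C$ we have $[\xi]\in C$ and $\|\xi-[\xi]\|^2\le1/Q$. Fix $Q$ so large that rounding any or all of the arguments changes $\lambda$ by at most $\gamma$.

Let $d=2Q$ and $\Gamma=\{0,1/Q^2,2/Q^2,\dots,1\}$. For a word $w$, define $\xi_w,\zeta_w\in C$ by letting $Q\xi_w(s)$ and $Q\zeta_w(s)$ count the occurrences of the integer $s$ in the first and second halves of $w$. Put

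$$g((c,w);w_1,\dots,w_m)=2\gamma-c+\|\xi_w\|^2-\lambda(\xi_w;\zeta_{w_1},\dots,\zeta_{w_m}).$$

This function is bounded. The term $\|\xi_w\|^2$ cancels the monomials $\alpha^m$ in $\lambda$, and (a) follows.

If two words are fixed, every integer occurring in at least $m$ words belongs to the finite set $Z$ of integers in those two. By (a), we may replace all entries outside $Z$ by $\infty$. This replacement is locally constant on $W$. In particular, $g$ is separately continuous.

Let $M_0$ consist of the pairs $(c,w)$ with $c=\|\xi_w\|^2$ and $\zeta_w=[\Psi\xi_w]$, and let $M$ be its closure. By (3.2), property (b) holds on $M_0^n$. It extends to $M^n$ by taking limits in one variable at a time. For (c), take $\xi$ as in (3.3) with $\zeta_j=\zeta_{w_j}$, and choose $(c,w)\in M_0$ with $\xi_w=[\xi]$. Such a word exists, since unused places may be filled with $\infty$. Its expected payoff is at least $2\gamma-\gamma$. q. e. d.

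**4.** To prove Theorem 3 we repeat the game of Lemma 2 many times. A player can use (c) in every round, provided his opponents remain independent given the announcements made so far. For the sake of continuity, we announce only integers that the players name in common. But then the absence of an announcement can make the opponents dependent. The lists and faults introduced below are designed to control this dependence.

We need a familiar pruning argument. Let $\pi=\pi_1\otimes\dots\otimes\pi_m$ be a product of probability measures on countable sets, and let $F$ be a subset of the product. Say that $y'$ is *linked to $y$ in $F$* if

$$(y'_1,\dots,y'_r,y_{r+1},\dots,y_m)\in F,\qquad r=0,\dots,m.$$

LEMMA 3. *For $0<\theta<1$ there is $F_0\subset F$ with $\pi(F\setminus F_0)\le m\theta$ such that, for each $y\in F_0$, the points linked to $y$ in $F$ have measure at least $\theta^m$.*

Proof. Let $F_m=F$. Let $F_{r-1}$ consist of the points of $F_r$ at which the section of $F_r$ in the $r$-th direction has $\pi_r$-measure at least $\theta$. By Fubini's theorem, $\pi(F_r\setminus F_{r-1})\le\theta$. From a point of $F_{r-1}$, resampling the $r$-th coordinate leads into $F_r$ with probability at least $\theta$. Apply this for $r=1,\dots,m$. q. e. d.

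Proof of Theorem 3. Put $\theta=\varepsilon/(4m)$. Choose positive integers $R$ and $L$, in this order, and then $\eta$, so that

$$\frac{\beta^2}{R\gamma^2}\le\frac{\varepsilon\theta^{mn}}4,\qquad\frac{Rnd(2n+1)}L\le\frac\varepsilon4,\qquad\eta=\frac\varepsilon{4RL}.\tag{4.1}$$

*Plans.* We define finite sets $H_t$ of histories by induction, $H_0$ being a point. For each round $t=1,\dots,R$, a *plan* specifies a table $H_{t-1}\to M$ and $L$ lists of elements of $\mathbb N^*$. Put

$$r_{t,0}=d\,|H_{t-1}|,\qquad r_{t,l+1}=r_{t,l}+\lceil r_{t,l}^2/\eta\rceil\quad(0\le l<L).$$

The $(l+1)$-th list has length $\lceil r_{t,l}^2/\eta\rceil$.

All the words of the table, in a fixed order, followed by the lists, form a string of length $r_{t,L}$. The *address* of an integer in this string is the position of its first occurrence, or $0$ if it does not occur. A *signal* for round $t$ assigns to each of $nd$ places either a blank or an element of $\{0,\dots,r_{t,L}\}^n$. Let $H_t$ be the product of $H_{t-1}$ and the set of these signals.

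The space $K_0$ of plans is a finite product of copies of $M$ and $\mathbb N^*$. It is therefore countable, compact and metrizable.

*Faults and levels.* Let $x\in K_0^n$. For $0\le l\le L$, let $\Lambda_i^t(l)$ be the set of integers in the first $r_{t,l}$ positions of player $i$'s string for round $t$. Player $i$ is *at fault* if, for some $t$ and some $l<L$,

$$\bigcap_{j\ne i}\Lambda_j^t(l)\not\subset\Lambda_i^t(l+1).$$

The *level* $\kappa^t(x,s)$ of an integer $s$ is the least $l\le L$ with $s\in\bigcap_i\Lambda_i^t(l)$. It is $L+1$ if there is no such $l$.

If $x$ and $x'$ differ in one player's plan and neither has a fault, then

$$|\kappa^t(x,s)-\kappa^t(x',s)|\le1\qquad\text{for all }t,s.\tag{4.2}$$

Indeed, let $\kappa^t(x,s)=l<L$. The unchanged players still have $s$ in their sets $\Lambda_j^t(l)$, and the remaining player is not at fault in $x'$. Hence $\kappa^t(x',s)\le l+1$. This bound is trivial for $l\ge L$, and the roles of $x$ and $x'$ can be exchanged.

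*The play.* Let thresholds $\tau_j^t\in\{1,\dots,L\}$ be given, one for each player and round. In round $t$, each player makes the move that his table assigns to the current history. The $nd$ places of the signal correspond to the entries of the $n$ words played. An integer entry $s$ of player $j$'s word is *displayed* if

$$\kappa^t(x,s)\le\tau_j^t.$$

In that case its place receives the addresses of $s$ in the $n$ strings for round $t$. All other places are blank. The signal is then appended to the history.

Let $G_i$ be the sum over the $R$ rounds of $g(\mu_i;w^i)$, evaluated at the moves made. If somebody is at fault, the winners are the players who are not at fault. Otherwise, the winners are the players with $G_i>0$. By Lemma 2(b), somebody always loses.

The thresholds are supplied by a jointly controlled lottery, as in [1]. Let

$$K=K_0\times(\mathbb Z/L\mathbb Z)^{nR}.$$

Each player submits a plan and a share. The thresholds are the coordinates of the sum of the shares, represented in $\{1,\dots,L\}$. This defines $u_1,\dots,u_n$ and proves (2).

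*Continuity.* Fix the choices of two players, and let $Z$ be the finite set of integers occurring in their strings. In the other plans replace every entry outside $Z$ by $\infty$. The rules still make sense, since $g$ is defined for all elements of $\Gamma\times W$.

Every intersection $\bigcap_{j\ne i}\Lambda_j^t(l)$ lies in $Z$. Thus the replacement changes neither the faults, nor the levels, nor the addresses of displayed integers. By induction it does not change the history, and by Lemma 2(a) it does not change the $G_i$. The replacement is locally constant, and the shares range over a finite set. This proves (1).

It remains to prove (3). We treat player 1, the argument for the others being the same. If he chooses his share uniformly, the thresholds are uniform, mutually independent, and independent of the opponents' choices. Some fixed share does at least as well as the uniform one. So let $y=(y_2,\dots,y_n)$ be independent random plans, with joint law $\pi$. It suffices to find a plan $x_1$ that loses with probability at most $\varepsilon$ under such thresholds.

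*The lists of player 1.* In his $(l+1)$-th list for round $t$, put all integers $s$ with

$$\Pr\{s\in\Lambda_2^t(l)\}\ge\eta/r_{t,l},$$

and fill the remaining places with $\infty$. There are at most $r_{t,l}^2/\eta$ such integers. Let $P^t(l)$ be the set of integers in his first $l$ lists, and put $U^t(y,l)=\bigcap_{j\ge2}\Lambda_j^t(l)$. By independence,

$$\Pr\{U^t(y,l)\not\subset P^t(l+1)\}\le\sum_{s\notin P^t(l+1)}\Pr\{s\in\Lambda_2^t(l)\}\Pr\{s\in\Lambda_3^t(l)\}\le\eta .$$

Let $Y$ be the set of $y$ such that $U^t(y,l)\subset P^t(l+1)$ for all $t$ and all $l<L$. Then $\pi(Y)\ge1-\varepsilon/4$, and player 1 is not at fault when $y\in Y$.

Let $\tilde\kappa^t(y,s)$ be the least $l\in\{1,\dots,L\}$ with $s\in U^t(y,l)\cap P^t(l)$, or $L+1$ if there is none. This number does not depend on the tables of player 1. Whatever these tables may be, the definition of $Y$ gives

$$\kappa^t((x_1,y),s)\le\tilde\kappa^t(y,s)\le\kappa^t((x_1,y),s)+1\qquad(y\in Y).\tag{4.3}$$

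*The tables of player 1.* Take $n$ further samples $y^{(1)},\dots,y^{(n)}$ from $\pi$, independent of each other, of $y$ and of the thresholds. Write $\tau_j=(\tau_j^t)_t$. The random elements

$$\omega_1=(y^{(1)},\tau_1),\qquad\omega_j=(y_j,y^{(j)},\tau_j)\quad(j\ge2)$$

are independent. We define an *auxiliary play* of the plans $x_1,y_2,\dots,y_n$. It differs from the real play in one respect: an integer entry $s$ of player $j$'s word is displayed if

$$\tilde\kappa^t(y^{(j)},s)\le\tau_j^t.$$

Addresses are still taken in the strings of $x_1,y_2,\dots,y_n$. Let $\tilde h_t$ be the auxiliary history after round $t$. We choose the tables of $x_1$ by induction on $t$, while proving:

$(*)$ *For each $h\in H_t$, the event $\{\tilde h_t=h\}$ has the form $\bigcap_j\{\omega_j\in\Omega_j(h)\}$.*

This is trivial for $t=0$. Assume it for $t-1$, and let $h\in H_{t-1}$ have positive probability. For $j\ge2$, let $\tilde w_j$ be the word which $y_j$ assigns to $h$, with the entries not displayed under the auxiliary rule replaced by $\infty$. It is a function of $\omega_j$ and does not depend on the table to be chosen. By $(*)$, the words $\tilde w_2,\dots,\tilde w_n$ are independent given $\tilde h_{t-1}=h$. Lemma 2(c) provides a move $\mu(h)$ such that

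$$\tilde g_t=g(\mu(h);\tilde w_2,\dots,\tilde w_n)\quad\text{satisfies}\quad\mathbb E(\tilde g_t\mid\tilde h_{t-1}=h)\ge\gamma.$$

At histories of probability zero choose any move. This fixes the table, and hence the string, of player 1 for round $t$. Define $\tilde w_1$ from his word in the same way. Given $h$, it is a function of $\omega_1$.

Every displayed integer belongs to $P^t(L)$, so it is determined by its address in player 1's string. Given $h$, to prescribe a possible signal is therefore to prescribe the words $\tilde w_1,\dots,\tilde w_n$ and, for each $j\ge2$, the addresses of their integers in the string of $y_j$. Each of these conditions concerns a single $\omega_j$. This proves $(*)$ for $t$. It also shows that $\tilde g_t$ is a function of $\tilde h_t$.

The variables $\tilde g_t-\mathbb E(\tilde g_t\mid\tilde h_{t-1})$ are thus martingale differences with variances at most $\beta^2$. Chebyshev's inequality gives

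$$\Pr\Big\{\sum_t\tilde g_t\le0\Big\}\le\frac{\beta^2}{R\gamma^2}\le\frac{\varepsilon\theta^{mn}}4.\tag{4.4}$$

*Comparison of the two plays.* The plan $x_1$ is now fixed. Let $F$ be the set of $y\in Y$ for which nobody is at fault in $(x_1,y)$, and take $F_0$ from Lemma 3. Player 1 wins whenever $y\in Y\setminus F$.

Let $B$ be the event that, in some round $t$ of the real play, some integer entry $s$ of the word of some player $j$ satisfies

$$|\kappa^t((x_1,y),s)-\tau_j^t|\le n.$$

The entries played in round $t$ and their levels are determined by $y$ and the earlier thresholds. Hence $\Pr(B)\le Rnd(2n+1)/L\le\varepsilon/4$.

Suppose that $y\in F_0$, that $B$ does not occur, and that each of $y^{(1)},\dots,y^{(n)}$ is linked to $y$ in $F$. Using (4.2) $m$ times and then (4.3), we get

$$|\tilde\kappa^t(y^{(j)},s)-\kappa^t((x_1,y),s)|\le m+1=n\qquad\text{for all }j,t,s.$$

By induction on $t$, the two plays then have the same moves and display the same entries.

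Since nobody is at fault, an integer occurring in at least $m$ of the words played in a round has level at most $1$. All its occurrences in these words are therefore displayed. By Lemma 2(a), $\tilde g_t$ equals player 1's real payoff in round $t$. Thus $G_1=\sum_t\tilde g_t$.

Given $y\in F_0$ and the thresholds, all $n$ samples are linked to $y$ with probability at least $\theta^{mn}$. Consequently

$$\theta^{mn}\Pr\{y\in F_0,\ B\text{ does not occur},\ G_1\le0\}\le\Pr\Big\{\sum_t\tilde g_t\le0\Big\}.$$

By (4.4), the event on the left has probability at most $\varepsilon/4$. Player 1 can lose only on this event, or when $y\notin Y$, or when $y\in F\setminus F_0$, or when $B$ occurs. Each of the four has probability at most $\varepsilon/4$. This proves (3). q. e. d.

**5.** We return to any $n\ge2$ and pass to an arbitrary pattern. For a nonempty countable compact metric space $K_i$, let $X_i$ be its set of probability measures with the weak\* topology. This is a metrizable compact convex subset of a locally convex space. The *mixed extension* of a bounded function $u$ on $\prod K_j$ is

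$$f(x)=\int u\,d(x_1\otimes\dots\otimes x_n).$$

It is affine in each variable.

THEOREM 4. *Let $\mathcal S$ be a pattern and $0<\varepsilon<1$. There are nonempty countable compact metric spaces $K_i$ and functions $u_i:\prod K_j\to\{0,1\}$, with mixed extensions $f_i$, such that*

(1) *$f_i$ is continuous on every $S$-box in $X$ with $S\in\mathcal S_i$;*

(2) *at every point of $\prod K_j$, the set $\{i:u_i=1\}$ is admissible;*

(3) *$v_i\ge1-\varepsilon$ for every $i$.*

*For the $k$-pattern, each $f_i$ is continuous on every $S$-box with $|S|\le k$, whether or not $i\in S$.*

Proof. Call a nonempty set $J$ *blocked* if $J\setminus\{i\}\notin\mathcal S_i$ for all $i\in J$. A blocked set has at least two elements. A set $I$ with no blocked subset is admissible: if it is nonempty, place last an index $i$ with $I\setminus\{i\}\in\mathcal S_i$, and continue with $I\setminus\{i\}$.

For each blocked $J$, apply Theorem 3 to the players in $J$, with error $2^{-n}\varepsilon$. Denote the resulting space and functions by $K^J$ and $u_i^J$. Put

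$$K_i=\prod_{J\ni i}K^J,\qquad u_i=\prod_{J\ni i}u_i^J,$$

where $J$ runs over the blocked sets. Empty products are a point and the constant $1$, respectively.

The set of winners contains no blocked set, which gives (2). Against independent opponents, player $i$ can use Theorem 3(3) in each of his components. Adding the errors gives (3).

If $S\in\mathcal S_i$ and $J\ni i$ is blocked, then $S\cap J$ is a proper subset of $J\setminus\{i\}$. Hence $|S\cap J|\le|J|-2$. For the $k$-pattern this inequality holds whenever $|S|\le k$, since blocked sets have at least $k+2$ elements. In either case $u_i$ is jointly continuous in the variables indexed by $S$.

Fix measures $x_j$ for $j\notin S$. Integrating $u_i$ against them gives a uniformly convergent series of continuous functions on $\prod_{j\in S}K_j$. The integral of its sum against $\bigotimes_{j\in S}x_j$ is continuous on $\prod_{j\in S}X_j$, by the Stone–Weierstrass theorem.

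Finally, parametrize each polytope of an $S$-box by a simplex. In these parameters, $f_i$ is a finite sum of functions of the kind just considered, multiplied by monomials in the barycentric coordinates. The parametrization is a continuous surjection between compact Hausdorff spaces, and hence a quotient map. So $f_i$ is continuous on the box. q. e. d.

Proof of Theorem 1. Choose numbers $t_i<v_i$. The sets $A_i=\{f_i>t_i\}$ satisfy the hypotheses of Theorem 2 for the $k$-pattern. For each $I$ with $k+1$ elements there is therefore a point $x$ with

$$\sum_{i\in I}t_i<\sum_{i\in I}f_i(x)\le1.$$

Hence $\sum_{i\in I}v_i\le1$. Averaging over these sets $I$ gives the upper bound.

For sharpness, take the functions of Theorem 4 for the $k$-pattern. Their sum is at most $k+1$. After division by $k+1$ they satisfy all the hypotheses, and the sum of their values is at least $(1-\varepsilon)n/(k+1)$. q. e. d.

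REMARKS. (1) The proof of Theorem 2 does not use compactness of the factor that comes last in the order on $I$. In this form it contains [5, Theorem 2].

(2) For $n\ge3$, Theorem 3 is false with $\varepsilon=0$. Taking uniform distributions on finite sets, each player would have a choice that wins against any given finite set of opposing profiles. By compactness and continuity in his own variable, he would have a choice that always wins. These choices together would contradict (2).

**6.** Three further consequences follow from Theorem 4.

I. *Inequalities among the values.* For any pattern, the inequalities supplied by Theorem 2 give a complete description, up to closure.

THEOREM 5. *Let $\mathcal S$ be a pattern. Consider all compact convex sets $X_i$ as in §1 and all functions $f_i$ which satisfy conditions* (1) *and* (2) *of Theorem 1 and for which $f_i(x_i,\cdot)$ is lower semicontinuous on every $S$-box with $S\in\mathcal S_i$. The closure of the set of resulting vectors $(v_1,\dots,v_n)$ is*

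$$\Big\{t\in\mathbb R_+^n:\ \sum_{i\in I}t_i\le1\text{ for every admissible }I\Big\}.$$

*The closure is the same if only multi-affine functions are allowed.*

Proof. The inequalities follow from Theorem 2 as in the proof of Theorem 1. Conversely, let $t$ satisfy them, and take $u_i$ and $f_i$ from Theorem 4. The winners always form an admissible set, so $\sum t_iu_i\le1$, and hence $\sum t_if_i\le1$. The value of $t_if_i$ lies between $(1-\varepsilon)t_i$ and $t_i$. Let $\varepsilon\to0$. q. e. d.

II. *Sets with convex sections.* For each pattern, a single family of sets shows that nothing can be added to the conclusion of Theorem 2.

THEOREM 6. *For every pattern there are metrizable compact convex sets $X_i$ in locally convex spaces, and sets $A_i$ satisfying the hypotheses of Theorem 2, such that $\bigcap_{i\in I}A_i\ne\emptyset$ if and only if $I$ is admissible. Each $A_i$ is a strict upper level set of a multi-affine function.*

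Proof. Apply Theorem 4 with $\varepsilon<1/n$, and let $A_i=\{f_i>1-1/n\}$. The hypotheses of Theorem 2 hold, so admissible families intersect. If $x\in\bigcap_{i\in I}A_i$, then under the product measure $x_1\otimes\dots\otimes x_n$ the probability that some member of $I$ loses is less than $1$. Hence $I$ is contained in a set of winners, and is admissible. q. e. d.

COROLLARY 1. *The hypotheses of Theorem 2 for a pattern $\mathcal S$ always imply $A_1\cap\dots\cap A_n\ne\emptyset$ if and only if, after renumbering, $\{1,\dots,i-1\}\in\mathcal S_i$ for every $i$.*

Thus the triangular patterns, of which Liu's is the case $n=2$, are exactly the minimal patterns under which Fan's intersection theorem holds.

III. *Equilibria.* Joint continuity in all but two variables does not ensure even approximate equilibria.

COROLLARY 2. *Let $0\le k\le n-2$ and $0\le\delta<1-(k+1)/n$. There is an $n$-player game with countable compact metric strategy spaces and payoffs in $\{0,1\}$, jointly continuous in any $k$ variables, such that at every profile of countably additive mixed strategies some player can gain more than $\delta$ by deviating.*

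Proof. Use Theorem 4 for the $k$-pattern with $\varepsilon<1-(k+1)/n-\delta$. At every mixed profile some player receives at most $(k+1)/n$, while the supremum of his payoffs over all replies is at least $1-\varepsilon$. q. e. d.
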